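# Three Rates of Convergence for Broyden's Method with Residual Norm Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broyden's method is analysed in a fixed dimension $n\ge2$, for good initial data near a nonsingular root of a system with Lipschitz Jacobian. A line search is assumed to reduce, by a factor $\delta\le1$, the distance from the unit step to the step that minimises the residual. The error after $r$ steps is eventually at most $\exp(-\beta r^{3/2})$ if $0<\delta<\frac12$, compared with $\exp(-\beta r^2)$ if $\delta=0$. Apart from the value of $\beta$, both bounds are attained on every linear system whose condition number exceeds unity. If $\delta\ge\frac12$, the same systems admit runs with error $r^{-r/2+o(r)}$. Broyden's majorant of 1970, which finite termination supersedes for unit steps, then has the best possible exponent even for two equations.

**1. Introduction.** Let $f$ be a system of $n\ge2$ functions of $n$ variables with a zero $\bar x$. We assume throughout that the Jacobian is Lipschitz continuous near $\bar x$ and that $A=f'(\bar x)$ is nonsingular. With $f_i=f(x_i)$ and $y_i=f_{i+1}-f_i$, Broyden's method [2] is

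$$p_i=-B_i^{-1}f_i,\qquad s_i=t_ip_i,\qquad x_{i+1}=x_i+s_i,\tag{1.1}$$

$$B_{i+1}=B_i+(y_i-B_is_i)s_i^T/s_i^Ts_i.\tag{1.2}$$

Following [3], we put $e_i=x_i-\bar x$, $\varepsilon_i=\|e_i\|$ and $E_i=A^{-1}B_i-I$, and write $\sigma_i$ and $\phi_i$ for the spectral and Frobenius norms of $E_i$. Unmarked norms are Euclidean or spectral, and $\kappa=\|A\|\|A^{-1}\|$.

For a linear system with $\sigma_0<1$ and $t_i=1$, Broyden [3, Theorem 2] proved that

$$\varepsilon_r\le\left(\frac{\phi_0}{(1-\sigma_0)\,r^{1/2}}\right)^r\varepsilon_0.\tag{1.3}$$

Local superlinear convergence for nonlinear systems was established in [4], and Lin, Ye and Zhang [9] give an explicit nonlinear counterpart of (1.3). For fixed $n$ and large $r$, however, such bounds are far from the truth. Gay [6] showed that unit steps solve a linear system in at most $2n$ iterations and converge $2n$-step quadratically on a nonlinear one. O'Leary [11] explained the termination by means of nested subspaces.

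In the original method $t_i$ was chosen to minimise or reduce $\|f\|$. Section 6 of [3] shows how this can do harm when the matrix error is large compared with $1/\kappa$. Deuflhard, Freund and Walter [5] later argued that the update (1.2) should be paired with a different search principle, and Griewank [7] obtained superlinear convergence with a derivative-free search. We ask how far (1.3) can be improved when the residual is reduced and the initial data are as good as we please.

Let $t_i^*$ minimise $\|f(x_i+tp_i)\|$ over $0\le t\le2$. We say that a run has *accuracy* $\delta$, where $0\le\delta\le1$, if

$$|t_i-t_i^*|\le\delta\,|1-t_i^*|\qquad\text{for all }i.\tag{1.4}$$

For linear $f$ this means that the search gains at least the fraction $1-\delta^2$ of the possible improvement in $\|f\|^2$ over the unit step. Thus $\delta=0$ is exact minimisation, while $\delta=1$ admits every step that is no worse than the unit step. The slowest convergence from good initial data turns out to be as follows.

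| Accuracy | Slowest growth of $\log(1/\varepsilon_r)$ | Error bound | Example |
|---|---|---|---|
| $\delta=0$ | of order $r^2$ | Theorem 2 | Theorem 3 |
| $0<\delta<\frac12$ | of order $r^{3/2}$ | Theorem 2 | Theorem 3 |
| $\frac12\le\delta\le1$ | $(\frac12+o(1))\,r\log r$ | Theorem 1 | Theorem 4 |

The error bounds hold for every $f$ satisfying our assumptions, and the examples exist for every linear system with $\kappa>1$. The first line comes out of the same arguments as the second and is included for comparison. Our concern is with the exponent $\frac32$ and the threshold $\frac12$, for which we know of no precedent. We also show that, for two linear equations, the fixed rule $t_i=(1+t_i^*)/2$ makes $\log(1/\varepsilon_r)$ of order $r\log r$ from almost every good start (Theorem 5).

All the examples have R-order one. This differs from the recent result of Liu, Li and Wen [10] on the BFGS method, which concerns the Q-order and a specially constructed nonquadratic function.

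**2. General Properties of the Iteration.** We call a start *good* if $\sigma_0$ and $\varepsilon_0$ are below a sufficiently small constant depending only on $f$. For linear $f$ the iteration is homogeneous in $e_0$, and no restriction on $\varepsilon_0$ is needed. A run *terminates* if some $e_i$ is null, and the later errors are then taken to be zero.

The letter $C$, and the constants implied by $O$ and $\asymp$, depend only on $f$ and $\delta$ unless otherwise stated. Here $a\asymp b$ means that $a/b$ lies between two positive constants. We define

$$u_i=p_i/\|p_i\|,\qquad d_i=-E_ip_i,\qquad \eta_i=\|E_iu_i\|.$$

For a linear system, $d_i$ is the error that the unit step would leave. The first lemma and theorem adapt the standard argument of [3] and [4].

**LEMMA 1.** *A run of accuracy $\delta\le1$ from a good start is well defined, and until termination*

$$e_i+p_i=d_i+O(\varepsilon_i^2),\tag{2.1}$$

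$$E_{i+1}=E_i(I-u_iu_i^T)+O(\varepsilon_i),\tag{2.2}$$

$$\varepsilon_{i+1}/\varepsilon_i+|1-t_i|+|1-t_i^*|\le C(\eta_i+\varepsilon_i)\le\tfrac12,\tag{2.3}$$

$$\sigma_i\le\sigma_0+C\varepsilon_0,\qquad \sum_i\eta_i^2\le C(\phi_0+\varepsilon_0)^2.\tag{2.4}$$

*Moreover $\varepsilon_i/2\le\|p_i\|\le2\varepsilon_i$. The constants do not depend on $\delta$.*

*Proof.* Suppose that $\sigma_i$ and $\varepsilon_i$ are small. The equation $(I+E_i)p_i=-A^{-1}f_i=-e_i+O(\varepsilon_i^2)$ gives (2.1) and the bounds for $\|p_i\|$. Put $e_i^*=e_i+t_i^*p_i$. Since $\|f(\bar x+e)\|\asymp\|e\|$ for small $e$, the minimising property of $t_i^*$ gives

$$\|e_i^*\|\le C\|e_i+p_i\|\le C(\eta_i+\varepsilon_i)\varepsilon_i.$$

Now $(1-t_i^*)p_i=(e_i+p_i)-e_i^*$ and $|1-t_i|\le2|1-t_i^*|$, while $e_{i+1}=(e_i+p_i)-(1-t_i)p_i$. These relations give (2.3), and in particular $s_i\neq0$.

Substituting $y_i=As_i+O(\varepsilon_i\|s_i\|)$ in (1.2) gives (2.2). Hence $\varepsilon_{i+1}\le\varepsilon_i/2$ and $\sigma_{i+1}\le\sigma_i+C\varepsilon_i$, so the smallness assumption persists by induction. Finally, (2.2) yields $\phi_i\le\phi_0+C\varepsilon_0$ and

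$$\phi_{i+1}^2\le\phi_i^2-\eta_i^2+C\varepsilon_i(\phi_i+\varepsilon_i).$$

Summation completes the proof. ∎

**THEOREM 1.** *Every run of accuracy $\delta\le1$ from a good start satisfies*

$$\varepsilon_r\le\big(C(\phi_0+\varepsilon_0)/r^{1/2}\big)^r\varepsilon_0,\qquad r\ge1.$$

*For linear $f$, the sum $\phi_0+\varepsilon_0$ may be replaced by $\phi_0$.*

*Proof.* By (2.3) and (2.4), the squares of the ratios $\varepsilon_{i+1}/\varepsilon_i$ have sum at most $C(\phi_0+\varepsilon_0)^2$. Apply the inequality of the arithmetic and geometric means to the first $r$ of them. The linear case follows by homogeneity. ∎

The next lemma is the source of the threshold $\frac12$.

**LEMMA 2.** *Let $\delta<\frac12$. There is a number $\lambda\in(0,1)$, depending only on $\kappa$ and $\delta$, with the following property. In a nonterminating run of accuracy $\delta$ from a good start, every sufficiently large $i$ satisfies at least one of*

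$$|u_i^Tu_{i+1}|\le\lambda^2,\tag{2.5a}$$

$$\varepsilon_{i+1}\le\lambda\,|1-t_i|\,\varepsilon_i.\tag{2.5b}$$

*If $\delta=0$, then (2.5a) holds for all large $i$.*

*Proof.* By (2.3), $t_i^*$ is an interior minimiser. Stationarity gives $(Au_i)^TAe_i^*=O(\|e_i^*\|^2)$, and minimality gives $\|e_i^*\|\le C\varepsilon_{i+1}$. Since $\eta_i\to0$, Eq. (2.1) shows that $\|p_i\|/\varepsilon_i\to1$ and $e_{i+1}=-\varepsilon_{i+1}(u_{i+1}+o(1))$. Multiplying $e_{i+1}=e_i^*+(t_i-t_i^*)p_i$ by $(Au_i)^TA$, we therefore obtain

$$|t_i-t_i^*|\,\frac{\varepsilon_i}{\varepsilon_{i+1}}=\frac{|(Au_i)^TAu_{i+1}|}{\|Au_i\|^2}+o(1).\tag{2.6}$$

If (2.5a) fails, $u_{i+1}$ is within $(2-2\lambda^2)^{1/2}$ of $\pm u_i$. The quotient on the right of (2.6) is then at least $1-\kappa(2-2\lambda^2)^{1/2}$. Because $\delta/(1-\delta)<1$, we may choose $\lambda<1$ so that

$$\lambda\big(1-\kappa(2-2\lambda^2)^{1/2}\big)>\delta/(1-\delta).$$

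For large $i$, the failure of (2.5a) then implies

$$\lambda|t_i-t_i^*|\varepsilon_i>\varepsilon_{i+1}\,\delta/(1-\delta).$$

This is impossible if $\delta=0$. Otherwise (1.4) gives $|t_i-t_i^*|\le|1-t_i|\,\delta/(1-\delta)$, and (2.5b) follows. ∎

We call step $i$ *turning* if (2.5a) holds, and *straight* otherwise.

**3. Searches with $\delta<\frac12$.** Turning steps shrink a volume associated with $E_i$. A long succession of straight steps can occur only if the error is at first very close to a subspace containing the vectors $d_i$. Either circumstance accelerates convergence, and we measure both by the singular values of

$$D_i=[d_i,d_{i+1},d_{i+2},\ldots],$$

regarded as an operator from $\ell^2$ to $\mathbb R^n$. Throughout this section the run has a good start and does not terminate.

Let $\alpha_1(i)\ge\cdots\ge\alpha_n(i)$ be these singular values. Each is nonincreasing in $i$, since $D_iD_i^T=d_id_i^T+D_{i+1}D_{i+1}^T$. Lemma 1 gives $\|d_i\|\le\alpha_1(i)\le\varepsilon_i$.

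We write $\nu_j(M)$ for the product of the $j$ largest singular values of $M$. We shall use two standard facts [8, Section 3.3]: $\nu_j(MN)\le\nu_j(M)\nu_j(N)$, and a perturbation changes no singular value by more than its norm.

**LEMMA 3.** *There are operators $L_i$ with $\|L_i\|\le4$ such that*

$$D_{i+1}=E_{i+1}D_iL_i+O(\varepsilon_i^2).\tag{3.1}$$

*Furthermore, $\alpha_n(i+1)\le C\varepsilon_i^2$.*

*Proof.* For $l\ge i$, two applications of (2.1) give

$$p_{l+1}=d_{l+1}-d_l-(t_l-1)p_l+O(\varepsilon_l^2).$$

Multiply by $-E_{l+1}$. Since $E_{l+1}p_l=O(\varepsilon_l^2)$ by (2.2), we find

$$d_{l+1}=E_{l+1}(d_l-d_{l+1})+O(\varepsilon_l^2).$$

Equation (2.2) also gives $E_{l+1}=E_{i+1}+\sum_{k=i+1}^ld_kp_k^T/\|p_k\|^2+O(\varepsilon_i)$. Hence

$$d_{l+1}-\sum_{k=i+1}^ld_kM_{k,l+1}=E_{i+1}(d_l-d_{l+1})+O(\varepsilon_i\varepsilon_l),\tag{3.2}$$

where $M_{k,l+1}=p_k^T(d_l-d_{l+1})/\|p_k\|^2$.

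These numbers form a strictly upper triangular matrix $M$, and $|M_{k,l+1}|\le C(\sigma_0+\varepsilon_0)2^{k-l}$. Summing over the diagonals shows that $\|M\|\le\frac12$ for a good start. If $S$ denotes the shift on $\ell^2$, Eqs. (3.2) read

$$D_{i+1}(I-M)=E_{i+1}D_i(I-S)+O(\varepsilon_i^2).$$

This proves (3.1) with $L_i=(I-S)(I-M)^{-1}$. The last assertion follows because $\|D_i\|\le\varepsilon_i$ and the least singular value of $E_{i+1}$ is at most $\|E_{i+1}u_i\|=O(\varepsilon_i)$. ∎

**LEMMA 4.** *Let $Q$ be the orthogonal projector onto a subspace $W$ of dimension $j+1\ge2$, and let $w_0,\ldots,w_k$ be unit vectors in $W$. Then*

$$\nu_j\big((I-w_0w_0^T)\cdots(I-w_kw_k^T)Q\big)=\prod_{l=0}^{k-1}|w_l^Tw_{l+1}|.$$

*Proof.* Let $W_l$ be the orthogonal complement of $w_l$ in $W$. The product first projects onto $W_k$, and then projects each $W_{l+1}$ into $W_l$. The latter map has singular values $1,\ldots,1,|w_l^Tw_{l+1}|$, so it multiplies $j$-dimensional volume by $|w_l^Tw_{l+1}|$. ∎

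From now on, put $\rho=2$ if $\delta=0$ and $\rho=\frac32$ if $\delta>0$.

**LEMMA 5.** *Let the run have accuracy $\delta<\frac12$. There are positive constants $K$ and $\beta_0$, depending only on $f$ and $\delta$, such that for all sufficiently large $a$ and all $T\ge2$,*

$$\varepsilon_{a+T}\le K^T\max\{\varepsilon_a\exp(-\beta_0T^\rho),\ \varepsilon_a^2\}.\tag{3.3}$$

*Proof.* Take $a$ so large that Lemma 2 applies from step $a$ onwards. Put $m=n-1$, $X=\varepsilon_{a+T}$ and $h=\theta^T$. Here $\theta>0$ is a sufficiently small constant, and the constants $C$ below do not depend on it. If $Xh^{n+1}\le\varepsilon_a^2$, then (3.3) holds with $K=\theta^{-n-1}$. We may thus assume that

$$\varepsilon_a^2<Xh^{n+1},\qquad\text{and hence}\qquad\varepsilon_a<h.\tag{3.4}$$

*We first find a long interval on which the effective rank of $D_i$ is constant.* Let $a<i<a+T$. By (2.3), $X\le\varepsilon_{i+1}\le C(\alpha_1(i)+\varepsilon_a^2)$, so (3.4) gives $\alpha_1(i)>Xh$. Lemma 3 and (3.4) give $\alpha_n(i)\le Xh^n$. The largest $j$ for which $\alpha_j(i)>Xh^j$ therefore lies between $1$ and $m$, and it is nonincreasing in $i$.

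It follows that this $j$ is constant on some interval $b\le i\le b'$ of length $L=b'-b\ge T/m-2$. With $Y=Xh^{j+1}$ we have

$$\alpha_j(i)>Y/h,\qquad\alpha_{j+1}(i)\le Y\qquad(b\le i\le b'),\tag{3.5}$$

and also $\varepsilon_a^2\le Y$.

*We next show that the directions in this interval nearly lie in a space of dimension $j+1$.* Let $P$ project orthogonally onto the span of the first $j$ left singular vectors of $D_b$. Then $\|(I-P)D_i\|\le Y$ for $i\ge b$. Choose a unit vector $w_*$ with $Pw_*=0$ such that $e_b$ lies in the range $W$ of $Q=P+w_*w_*^T$.

By (2.1), $e_{l+1}=(1-t_l)e_l+t_ld_l+O(\varepsilon_l^2)$. Thus, for $l\ge b$,

$$(I-P)e_{l+1}=(1-t_l)(I-P)e_l+O(Y),\tag{3.6a}$$

$$(I-P)p_l=-(I-P)e_l+O(Y).\tag{3.6b}$$

Since $(I-Q)e_b=0$ and $|1-t_l|\le\frac12$, both $(I-Q)e_l$ and $(I-Q)p_l$ are $O(Y)$. For $b\le l\le b'$ we have $\|p_l\|\ge X/2$, so there are unit vectors $w_l\in W$ with $w_l=u_l+O(h)$.

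*We now estimate the loss of volume at each step.* Put $\zeta_l=|w_*^Te_l|/\varepsilon_l\le1$. Equation (3.6b) gives $|w_*^Tw_l|\le2\zeta_l+Ch$. Let $b\le l<b'$. If step $l$ is turning, then

$$|w_l^Tw_{l+1}|\le\lambda^2+Ch\le\lambda.\tag{3.7a}$$

If it is straight, (2.5b) holds. Equation (3.6a) gives $|1-t_l|\varepsilon_l\zeta_l\le\varepsilon_{l+1}\zeta_{l+1}+CY$, and hence

$$\zeta_l\le\lambda\zeta_{l+1}+Ch.\tag{3.7b}$$

For $b\le i<b'$, let $N_i$ be the number of turning steps among $b,\ldots,i-1$. Let $R_i$ be the largest integer in $[0,b'-i]$ such that steps $i,\ldots,i+R_i-1$ are all straight. Iterating (3.7b) gives $\zeta_i\le\lambda^{R_i}+Ch$. By (2.2) and (3.4),

$$E_{i+1}P=E_b(I-w_bw_b^T)\cdots(I-w_iw_i^T)(I-w_*w_*^T)Q+O(Th).$$

All the matrices $E_l$ have norm at most one, so Lemma 4 and (3.7a) yield

$$\nu_j(E_{i+1}P)\le\lambda^{N_i}|w_i^Tw_*|+CTh\le3\lambda^{N_i+R_i}.\tag{3.8}$$

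In the last inequality we used $N_i+R_i\le T$ and chose $\theta$ so that $CT\theta^T\le\lambda^T$ for all $T\ge2$.

Lemma 3 gives $D_{i+1}=E_{i+1}PD_iL_i+O(Y)$. By (3.5), the remainder has norm at most $\frac12\alpha_j(i+1)$. Each of the first $j$ singular values of $D_{i+1}$ is therefore at most twice the corresponding singular value of $E_{i+1}PD_iL_i$. Consequently

$$\nu_j(D_{i+1})\le C\lambda^{N_i+R_i}\nu_j(D_i),\qquad b\le i<b'.\tag{3.9}$$

*It remains to add the exponents.* The $L$ pairs $(N_i,R_i)$ are distinct. Indeed, if $i<i'$ and $N_i=N_{i'}$, then steps $i,\ldots,i'-1$ are straight and $R_i=R_{i'}+i'-i$. At most $(s+1)^2$ pairs of nonnegative integers have sum at most $s$, so the $k$th smallest of the sums $N_i+R_i$ is at least $k^{1/2}-1$. Hence

$$\sum_{i=b}^{b'-1}(N_i+R_i)\ge\tfrac23L^{3/2}-L.$$

If $\delta=0$, every step is turning and the sum is $L(L-1)/2$. In either case it is at least $\frac12L^\rho-L$.

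Multiplying the inequalities (3.9) and using (3.5), we obtain

$$(Xh^j)^j\le\nu_j(D_{b'})\le C^T\lambda^{L^\rho/2}\varepsilon_a^j.$$

Since $j\le m$ and $L^\rho\ge(T/m)^\rho-CT$, taking $j$th roots proves (3.3) with $\beta_0=\log(1/\lambda)/(2m^{\rho+1})$. ∎

**THEOREM 2.** *Let $\delta<\frac12$. There is a constant $\beta>0$, depending only on $f$ and $\delta$, such that every run of accuracy $\delta$ from a good start satisfies, for all sufficiently large $r$,*

$$\varepsilon_r\le\exp(-\beta r^{3/2})\quad\text{if }\delta>0,\qquad\varepsilon_r\le\exp(-\beta r^2)\quad\text{if }\delta=0.$$

*Proof.* We may assume that the run does not terminate. Suppose that $\varepsilon_a\le\exp(-\ell)$, with $a$ and $\ell$ large, and take $T=\lceil(\ell/\beta_0)^{1/\rho}\rceil$. Since $T=o(\ell)$, Lemma 5 gives

$$\varepsilon_{a+T}\le K^T\exp(-2\ell)\le\exp(-3\ell/2).$$

Apply this repeatedly at the levels $\ell_k=(3/2)^k\ell_0$, starting from a suitable index $a_0$. Summing the resulting geometric series shows that the error is at most $\exp(-\ell_k)$ after $a_0+C\ell_k^{1/\rho}$ steps. The theorem follows because the errors decrease. ∎

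**4. Runs Confined to a Plane.** In this section and the next, $f(x)=A(x-\bar x)$ and $\sigma_0$ is small. By (2.3) and convexity, $t_i^*$ then minimises the residual on the whole line. We write

$$t_i=1+\omega_i(t_i^*-1),\qquad0<\omega_i\le2,\tag{4.1}$$

so that the run has accuracy $\delta$ whenever $|\omega_i-1|\le\delta$ for all $i$.

Let $v,w$ be vectors such that $Av,Aw$ are orthonormal, and let $\Pi$ be their span. We take $E_0=vg_0^T$ with $0\ne g_0\in\Pi$, and choose $e_0$ so that $p_0=z_0v+w$. Consider the recurrence

$$g_{i+1}=(I-u_iu_i^T)g_i,\qquad\mu_{i+1}=g_{i+1}^Tv,\tag{4.2a}$$

$$z_{i+1}=z_i-\frac{z_i+1/z_i}{\omega_i(1+\mu_{i+1})},\tag{4.2b}$$

where $u_i$ is a unit vector parallel to $z_iv+w$. It is defined as long as $z_i\ne0$. Note that $|\mu_{i+1}|\le\sigma_0$ and that $\mu_{i+1}$ does not depend on $\omega_i$.

**LEMMA 6.** *The run fails to terminate if and only if $g_0^Tp_0$ and all the numbers $z_i,\mu_{i+1}$ are nonzero. In that case $E_i=vg_i^T$, the vector $p_i$ is parallel to $z_iv+w$, and*

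$$d_{i+1}=\frac{\mu_{i+1}}{1+\mu_{i+1}}\,d_i.\tag{4.3}$$

*Proof.* Suppose that $E_i=vg_i^T$, $p_i=\xi(z_iv+w)$ and $d_i=\tau v$, with $\xi\tau\ne0$. Since $e_i+tp_i=d_i+(t-1)p_i$,

$$t_i^*-1=-\frac{\tau z_i}{\xi(1+z_i^2)}.$$

The matrix $I+E_{i+1}=I+vg_{i+1}^T$ fixes $p_i$ and multiplies $v$ by $1+\mu_{i+1}$. Therefore

$$p_{i+1}=-\frac{d_i}{1+\mu_{i+1}}-(t_i-1)p_i=\tau\left(\frac{\omega_iz_i}{1+z_i^2}(z_iv+w)-\frac{v}{1+\mu_{i+1}}\right).$$

This gives (4.2b) when $z_i\ne0$, and adding $e_{i+1}$ gives (4.3). Sufficiency follows by induction.

Conversely, $d_i=0$ implies $t_i=t_i^*=1$ and $e_{i+1}=0$. This disposes of the cases $g_0^Tp_0=0$ and $\mu_{i+1}=0$. If $z_i=0$, then $p_{i+1}$ is parallel to $v$. After any step parallel to $v$, the error is a multiple of $v$ and the new matrix $E$ annihilates $v$, so again the run terminates. ∎

Let $u_{-1}$ be a unit vector in $\Pi$ orthogonal to $g_0$. Since $g_i$ is orthogonal to $u_{i-1}$ within a plane, the numbers $\sigma_i=\|v\|\|g_i\|$ satisfy

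$$\sigma_{i+1}=\sigma_i|u_{i-1}^Tu_i|,\qquad|\mu_{i+1}|=\sigma_{i+1}\sin\angle(u_i,v)\asymp\frac{\sigma_{i+1}}{1+|z_i|}.\tag{4.4}$$

Thus the numbers $\mu_{i+1}$ are nonzero provided that no two consecutive directions are orthogonal. Also $d_r=E_r(I+E_r)^{-1}e_r$ and $\sigma_r\le\frac12$, so (4.3) gives

$$\varepsilon_r\ge\|d_r\|\ge\|d_0\|\prod_{i=0}^{r-1}\frac{\sigma_{i+1}}{C(1+|z_i|)}.\tag{4.5}$$

**THEOREM 3.** *Let $f$ be linear with $\kappa>1$, and let $0\le\delta<\frac12$. Use the fixed rule (4.1) with $\omega_i=1+\delta$. For every sufficiently small $\sigma>0$ there are $x_0$ and $B_0$, with $\sigma_0=\sigma$, such that for all sufficiently large $r$,*

$$\varepsilon_r\ge\exp(-Cr^{3/2})\quad\text{if }\delta>0,\qquad\varepsilon_r\ge\exp(-Cr^2)\quad\text{if }\delta=0.$$

*Proof.* (a) Let $\delta=0$. We use a zigzag like that of steepest descent [1]. Take $v,w$ along right singular vectors of $A$ belonging to distinct singular values. Then $\|v\|\ne\|w\|$, so $w+v$ and $w-v$ are neither parallel nor orthogonal. Take $z_0=1$ and $g_0$ orthogonal to $w-v$. Equation (4.2b) becomes

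$$z_iz_{i+1}=-(1-\mu_{i+1}z_i^2)/(1+\mu_{i+1}).$$

While the $z_i$ lie alternately in small fixed neighbourhoods of $1$ and $-1$, the cosines $|u_{i-1}^Tu_i|$ lie in a fixed interval $[c_1,c_2]\subset(0,1)$. During this time the sign changes at every step, and

$$\big|\log|z_{i+1}|\big|\le\big|\log|z_i|\big|+C\sigma c_2^{\,i+1}.$$

For small $\sigma$, induction shows that the $z_i$ never leave these neighbourhoods. Hence $\sigma_i\ge\sigma c_1^{\,i}$, and (4.5) gives the result.

(b) Let $\delta>0$. Replace the basis of part (a) by $(w+v)/\sqrt2$ and $\pm(w-v)/\sqrt2$, choosing the sign so that the new basis satisfies

$$v^Tw>0.\tag{4.6}$$

Take $g_0$ orthogonal to $v$, which ensures that $g_0^Tp_0\ne0$. For small $\sigma$, Eq. (4.2b) reads

$$z_{i+1}=\gamma_iz_i-(1-\gamma_i)/z_i,\qquad0<\gamma_-\le\gamma_i\le\gamma_+<1,\tag{4.7}$$

where $\gamma_\pm$ depend only on $\delta$. We prescribe the signs of $z_0,z_1,\ldots$ in blocks numbered $k=k_0,k_0+1,\ldots$. Block $k$ consists of $k$ positive terms followed by one negative term.

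To realise these signs we use the usual nested intervals of symbolic dynamics, with $z_0\in J_0=(0,\infty)$ as parameter. Suppose that on the open interval $J_i$ the functions $z_0,\ldots,z_i$ are continuous and have the prescribed signs. Suppose also that $|z_i|$ tends to zero at one end and to infinity at the other.

By (4.7), $z_{i+1}$ is continuous on $J_i$ and has infinite limits at both ends. The limit has the sign of $z_i$ where $|z_i|\to\infty$, and the opposite sign where $z_i\to0$. Let $J_{i+1}$ extend from the end having the required sign to the nearest zero of $z_{i+1}$. This continues the induction.

Whenever the prescribed sign changes, $J_{i+1}$ retains the end at which $z_i\to0$, and that end is interior to $J_{i-1}$. The closure of $J_{i+1}$ is then a compact subset of $J_{i-1}$. This happens infinitely often, so the intervals have a common point, which we take as $z_0$.

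We next bound the terms of block $k$. By (4.7), each positive term satisfies

$$\gamma_-z_i-1/z_i\le z_{i+1}\le\gamma_+z_i.$$

The last positive term has a negative successor and is thus at most $\gamma_-^{-1/2}$. The term before it has a positive successor and is thus at least $(1-\gamma_+)^{1/2}$. Working backwards, we see that all positive terms are at most $C^k$, and that the first is at least $\gamma_+^{2-k}(1-\gamma_+)^{1/2}$. The negative term satisfies $|z_i|\le1/z_{i+1}$, where $z_{i+1}$ begins the next block. All negative terms are therefore uniformly small when $k_0$ is large.

By (4.6), we can now fix $k_0$ so that every vector $z_iv+w$ makes with $v$ an angle of at most some $\psi<\pi/2$. Within a block $z_i$ decreases, so this angle increases monotonically. It then falls back in a single step. Since $\cos x\cos y\ge\cos(x+y)$ for acute angles, (4.4) shows that each block multiplies $\sigma_i$ by at least $\cos^2\psi$.

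Lemma 6 therefore applies, and each factor of (4.5) belonging to block $k$ is at least $\sigma C^{-k}$. The index $i$ lies in a block with $k\le k_0+(2i)^{1/2}$. Summing logarithms gives $\log(1/\varepsilon_r)\le Cr^{3/2}$ for large $r$. ∎

**5. The Midpoint Rule.** The choice $\omega_i=\frac12$, or $t_i=(1+t_i^*)/2$, has accuracy $\frac12$. To leading order it sends a large $z_i$ to $-z_i$. The directions can then remain near $v$ for a long time, while neither factor of $|\mu_{i+1}|$ in (4.4) decays quickly.

**LEMMA 7.** *Let $\sigma_0$ be sufficiently small, $|z_a|\ge2$, and $\omega_i=\frac12$ for $a\le i<a+T$. Put $\hat z_i=(1-\mu_{i+1})z_i$. Then $\hat z_i=z_i+O(\sigma_i)$, and during these steps the signs of the $z_i$ alternate, with*

$$\hat z_{i+1}^2=\hat z_i^2+4+O(\sigma_i+z_i^{-2}),\tag{5.1}$$

$$z_i^2\asymp z_a^2+i-a\qquad(a\le i\le a+T).\tag{5.2}$$

*If also $z_a^2\ge T$ and $|z_a|$ exceeds a suitable constant, then $\sigma_{a+T+1}\ge\sigma_{a+1}/C$.*

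*Proof.* Put $c_i=\mu_{i+1}z_i$. Since $g_{i+1}$ is orthogonal to $z_iv+w$, we have $c_i=-g_{i+1}^Tw=O(\sigma_i)$. Equation (4.2b) is exactly

$$z_{i+1}=-z_i+2c_i-\frac{2(1+c_i^2)}{z_i+c_i}.\tag{5.3}$$

If $|z_i|\ge1$, this gives $|z_{i+1}|\asymp|z_i|$. Consequently

$$|c_{i+1}-c_i|\le\|w\|\,\|g_{i+1}\|\sin\angle(u_i,u_{i+1})=O(\sigma_i/|z_i|).$$

Subtracting $c_{i+1}$ from (5.3), we find

$$\hat z_{i+1}=-\hat z_i-\big(2+O(\sigma_i)\big)/\hat z_i.$$

For small $\sigma_0$ we have $|c_i|\le\frac12$ and $|\hat z_a|\ge\frac32$. By induction, the signs alternate and $\hat z_i^2$ increases at each step by an amount between $3$ and $6$. This proves (5.1) and (5.2).

Finally, (5.2) gives $|u_i^Tu_{i+1}|\ge1-C/z_a^2$ for $a\le i<a+T$, and the last assertion follows from (4.4). ∎

The admissible bases $v,w$ form a compact set, so the constants in this lemma depend only on $A$.

**THEOREM 4.** *Let $f$ be linear with $\kappa>1$. For every sufficiently small $\sigma>0$ there is a run of accuracy $\frac12$, with $\sigma_0=\sigma$, for which*

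$$\log(1/\varepsilon_r)=\big(\tfrac12+o(1)\big)\,r\log r.$$

*Proof.* Use a basis satisfying (4.6), and take $g_0$ orthogonal to $v$. The run consists of stages $k=k_0,k_0+1,\ldots$, where $k_0$ is large. Stage $k$ begins with $z=(k!)^{1/2}$ and takes $k!$ midpoint steps. By Lemma 7 these lead to a value $z'$ with $|z'|\asymp(k!)^{1/2}$, and they reduce $\sigma_i$ by a bounded factor.

Two further steps take $z'$ first to $z''=-((k+1)!)^{-1/2}$ and then to $((k+1)!)^{1/2}$. By (4.2b), the required values of $\omega_i(1+\mu_{i+1})$ are

$$(z'+1/z')/(z'-z'')\qquad\text{and}\qquad1.$$

Both values of $\omega_i$ lie in $[\frac12,\frac32]$ when $k_0$ is large and $\sigma$ is small. These two steps turn the search line from near $v$ to near $w$ and back. By (4.6), the corresponding cosines are bounded away from zero.

Lemma 6 therefore applies, and throughout stage $k$ we have $\sigma_{i+1}\ge\sigma C^{-k}$ and $|z_i|\le C(k!)^{1/2}$. For $k>k_0$, every index $i$ in this stage is at least $(k-1)!$. Hence $k=o(\log i)$ and $\log k!\le(1+o(1))\log i$.

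The $i$th factor in (4.5) is thus at least $i^{-1/2-o(1)}$, which gives $\log(1/\varepsilon_r)\le(\frac12+o(1))\,r\log r$. Theorem 1 supplies the opposite inequality. ∎

This run was specially constructed. For the midpoint rule itself, convergence of the same general kind is typical.

**THEOREM 5.** *Let $f$ be linear with $n=2$ and any nonsingular $A$, and let $t_i=(1+t_i^*)/2$ for all $i$.*

(a) *For every $r\ge1$ and every sufficiently small $\phi>0$ there is a nonterminating run with $\phi_0=\phi$ and*

$$\varepsilon_r\ge\left(\frac{\phi_0}{C\,r^{1/2}}\right)^r\varepsilon_0.$$

(b) *Almost every good start $(x_0,B_0)$ gives a nonterminating run. For every such run $E_1$ has rank one. If $v$ spans its range, then*

$$\frac{\varepsilon_{i+1}}{\varepsilon_i}\asymp i^{-(1+\chi^2)/2}\quad(i\ge1),\qquad\chi=\frac{\|Av\|^2}{|\det A|\,\|v\|^2}\in[1/\kappa,\kappa],\tag{5.4}$$

*where the implied constants may depend on the run.*

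*Proof.* The vector $Ae_{i+1}$ is obtained from $Ad_i$ by halving its component along $Ap_i$. Hence

$$\varepsilon_{i+1}\asymp\|d_i\|.\tag{5.5}$$

(a) Take any admissible basis, $g_0$ orthogonal to $v$, and $z_0=Zr^{1/2}$ with $Z$ a large constant. By (5.2), all the search lines remain close to $v$, so the run does not terminate. Lemma 7 gives $\sigma_i\ge\phi/C$ and $|z_i|\le Cr^{1/2}$ for $i\le r$. Moreover,

$$\|d_0\|=\phi\,\|p_0\|\sin\angle(u_0,v)\ge\phi\,\varepsilon_0/(Cr^{1/2}).$$

The result follows from (5.5) and the bound (4.5) for $\|d_{r-1}\|$.

(b) Until termination, each $e_r$ is a rational function of $(e_0,E_0)$. By (a), none of these functions vanishes identically. Termination therefore occurs only on a set of measure zero.

In a nonterminating run $E_1$ is singular and nonzero, so it has rank one. No later step is parallel to $v$, by the proof of Lemma 6. We may thus normalise $v$, discard the first step, and use the notation of Section 4. For small $\sigma_0$, Eq. (4.2b) gives

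$$|z_1|=\frac{(1-\mu_1)|z_0|+2/|z_0|}{1+\mu_1}\ge2.$$

Lemma 7 now shows that $z_i^2\asymp i$, and (5.3) shows that $z_{i+1}=-z_i+O(1)$. Since $|\det(v,w)|/\|v\|^2=\chi$,

$$\sin\angle(u_i,u_{i+1})=\frac{|z_i-z_{i+1}|\,|\det(v,w)|}{\|z_iv+w\|\,\|z_{i+1}v+w\|}=\frac{2\chi}{|z_i|}+O(z_i^{-2}).$$

By (4.4), for large $i$,

$$\sigma_{i+2}/\sigma_{i+1}=1-2\chi^2/z_i^2+O(|z_i|^{-3}).\tag{5.6}$$

It follows that $\sigma_i=O(i^{-c})$ for some $c\in(0,\frac12)$. Summing (5.1) then gives $z_i^2=4i+O(i^{1-c})$, so the ratio (5.6) equals $1-\chi^2/(2i)+O(i^{-1-c})$. Hence $\sigma_i\asymp i^{-\chi^2/2}$ and $|\mu_i|\asymp i^{-(1+\chi^2)/2}$. Equations (4.3) and (5.5) give (5.4). ∎

**6. Some Consequences for the Choice of $t$.** Theorems 1 and 5(a) determine the worst error of the midpoint rule on two linear equations, for every $r$, up to a constant factor in the base. It has the form of Broyden's majorant (1.3), including the dependence on $\phi_0$. Even when $A=I$, almost every good start gives $\varepsilon_r=e^{O(r)}/r!$. Unit steps would solve the same system in at most four iterations, although each midpoint step leaves a residual no larger than the unit step from the same point.

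The difficulty described in [3, Section 6] disappears when the initial matrix is sufficiently accurate. The loss of speed found here does not. Our examples allow arbitrarily small $\sigma_0$, and their step lengths tend to unity. Gay's termination theorem requires a unit step only at every second iteration [6], so on linear systems the loss is avoided by omitting alternate searches.

We have not found the best constants in Theorems 2 and 3, nor do we claim that the starting points of Theorem 3 are typical. The constructions of Theorems 3 and 4 also use $\kappa>1$, and we make no claim that the table in Section 1 is sharp when $\kappa=1$.
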